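# Failure of weak convergence for Mann and hybrid steepest-descent methods in strictly convex and 2-uniformly smooth Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct strictly convex, 2-uniformly smooth renormings of $\ell_2$, arbitrarily close to the Hilbert norm, in which the demiclosedness principle, the weak convergence theorem for Mann's iteration and the nonlinear mean ergodic theorem all fail. In each of them a single nonexpansive mapping with a unique fixed point serves for every nonsummable sequence of step sizes in $[0,1]$. The norms are locally uniformly rotund, and can be chosen either 2-uniformly rotund or uniformly rotund in every direction. Consequently, the weak convergence theorem of Ceng, Liou, Wen and Lo does not extend to the spaces of their strong convergence theorems. For the class of all uniformly smooth spaces, we prove that a scheme with prescribed coefficients and bounded absolute row sums converges weakly on all bounded runs only if it converges strongly on all of them. Finally, we show that in uniformly smooth spaces weak uniform rotundity restores demiclosedness, and also weak convergence for steps bounded away from 0 and 1.

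**Keywords:** Nonexpansive mapping, demiclosedness principle, Mann iteration, hybrid steepest-descent method, uniformly smooth space, weak convergence.

**2020 MSC:** 47H09, 47J26, 47H25, 46B20, 47J20.

## 1. Introduction and formulations

Throughout, $X$ is a real Banach space, $J$ is its normalized duality mapping, and $C\subset X$ is nonempty, closed and convex. Let $T:C\to C$ be nonexpansive, with nonempty fixed point set $\mathrm{Fix}(T)$. We say that $I-T$ is *demiclosed at zero* if $x_n\rightharpoonup x$ and $\|x_n-Tx_n\|\to0$ imply $Tx=x$.

Given steps $\theta_k\in[0,1]$ and errors $e_k\in X$, consider Mann's iteration
$$x_{k+1}=x_k+\theta_k(Tx_k-x_k)+e_k,\tag{1.1}$$
the proximal point iteration for $I-T$,
$$x_{k+1}=x_k+\theta_k(Tx_{k+1}-x_{k+1})+e_k,\tag{1.2}$$
and the ergodic means
$$\bar x_n=\frac{\theta_1x_1+\dots+\theta_nx_n}{\theta_1+\dots+\theta_n}.\tag{1.3}$$
The problem is to decide what geometry makes these sequences converge weakly to a fixed point. The classical theory covers two cases.

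**Special case 1.** $X$ is uniformly convex. Demiclosedness is then due to Browder [3]. If the norm is also Fréchet differentiable, Reich [17] proved that (1.1) converges weakly when $e_k=0$ and $\sum\theta_k(1-\theta_k)=\infty$. In the same spaces, Bruck [4] and Reich [17] extended Baillon's ergodic theorem [1] on the Cesàro means of $T^kx$. Later work such as [8] weakens the smoothness assumption and keeps uniform convexity.

**Special case 2.** $X$ is reflexive and has Opial's property. Demiclosedness and weak convergence of asymptotically regular iterates then follow from Opial's argument [16].

Strong convergence of anchored methods, in contrast, needs only uniform smoothness [18]. The paper of Ceng, Liou, Wen and Lo [6] shows this contrast within a single algorithm. Their hybrid steepest-descent method converges strongly in every strictly convex, 2-uniformly smooth space when its control sequence $\{\gamma_k\}$ tends to zero and is not summable. For summable $\{\gamma_k\}$ they obtain weak convergence, but only in Hilbert space.

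We show that a restriction on the space is unavoidable in the second statement.

1. Demiclosedness and the weak convergence of (1.1)–(1.3) fail in strictly convex, 2-uniformly smooth spaces that are almost isometric to $\ell_2$ (Theorem 3.3). This identifies the exact summability condition for the method of [6] (Corollary 3.4).
2. In the class of all uniformly smooth spaces, or of all $q$-uniformly smooth spaces, universal weak convergence implies universal strong convergence. This holds for bounded runs of schemes with prescribed coefficients and bounded absolute row sums (Theorem 3.5).
3. In uniformly smooth spaces, one condition implied both by weak uniform rotundity and by Opial's property gives demiclosedness. It also gives weak convergence of Mann-type iterations with summable errors and steps bounded away from 0 and 1 (Theorem 3.7).

That segments on the unit sphere allow nonconvex fixed point sets is well known; see Khamsi [12]. Failure of demiclosedness in spaces such as $\mathbb R\oplus_\infty\ell_2$ should be regarded as folklore. Strict convexity excludes that mechanism, since it makes fixed point sets weakly closed, and we know of no earlier counterexample in a strictly convex, uniformly smooth space. The Hilbert space examples of Genel and Lindenstrauss [9], Hundal [11], and Bauschke and Tung [2] concern failure of *strong* convergence only. For comparison, the existence of fixed points on bounded closed convex sets has recently been announced for all reflexive spaces [15]. We do not use that result.

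## 2. Preliminaries and algorithms

The space $X$ is *uniformly smooth* if
$$\sup\{\|x+h\|+\|x-h\|-2:\ \|x\|=1,\ \|h\|\le t\}=o(t)\qquad(t\to0),$$
and *$q$-uniformly smooth* if this quantity is $O(t^q)$. A uniformly smooth space is reflexive, its norm is uniformly Fréchet differentiable on the unit sphere, and $J$ is single-valued and uniformly continuous on bounded sets.

Consider unit vectors with $\|x_n+x_n'\|\to2$. Following [19], $X$ is called

- *weakly uniformly rotund* (WUR) if always $x_n-x_n'\rightharpoonup0$;
- *locally uniformly rotund* (LUR) if $x_n-x_n'\to0$ whenever $\{x_n\}$ is constant;
- *uniformly rotund in every direction* (URED) if $x_n-x_n'\to0$ whenever these differences lie on one line through the origin.

Each property follows from uniform convexity and implies strict convexity, and WUR implies URED. The space is *2-uniformly rotund* (2-UR) [20] if unit vectors with $\|x_n^1+x_n^2+x_n^3\|\to3$ always satisfy
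$$\sup_{\|f_1\|,\|f_2\|\le1}\big|\det\big(f_i(x_n^j-x_n^3)\big)_{i,j=1,2}\big|\to0 .$$
*Opial's property* means that $\limsup\|x_n-x\|<\limsup\|x_n-y\|$ whenever $x_n\rightharpoonup x\ne y$.

We call the following data, taken from [6], *admissible*.

- $X$ is strictly convex and 2-uniformly smooth with smoothness constant $\kappa$, and $\Pi_C$ is a sunny nonexpansive retraction of $X$ onto $C$.
- $A,B:X\to X$ are $\alpha$- and $\beta$-inverse-strongly accretive, $0<\lambda<\alpha/\kappa^2$ and $0<\mu<\beta/\kappa^2$. The fixed points of the nonexpansive mapping $G=\Pi_C(I-\lambda A)\Pi_C(I-\mu B)$ describe the solutions of a system of variational inequalities.
- $T_i:C\to C$ are nonexpansive and $\mathcal F=\mathrm{Fix}(G)\cap\bigcap_i\mathrm{Fix}(T_i)\neq\emptyset$.
- $V_k=T^1\cdots T^k$ is the mapping of Buong and Phuong [5], where $T^i=(1-\alpha_i)I+\alpha_iT_i$, $\alpha_i\in(0,1)$ and $\sum\alpha_i<\infty$.
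- $F:X\to X$ satisfies, for some $\delta,\zeta\in(0,1)$ with $\delta+\zeta>1$,
$$\delta\|x-y\|^2\le\langle Fx-Fy,J(x-y)\rangle\le\|x-y\|^2-\zeta\|x-y-(Fx-Fy)\|^2 .$$

For such data $F$ is Lipschitz, $V_k$ converges uniformly on bounded sets to a mapping $V$, and $\mathrm{Fix}(VG)=\mathcal F$; see [6, Lemma 2.14, Remark 3.3, Proposition 3.5].

**Algorithm 2.1** ([6]). Take $x_1\in X$, $\lambda_k\in(0,1]$, $\gamma_k\in(0,1)$, and $\beta_k\in[0,1]$ with $0<\liminf\beta_k\le\limsup\beta_k<1$. Put
$$x_{k+1}=\gamma_k(I-\lambda_kF)x_k+(1-\gamma_k)\big(\beta_kx_k+(1-\beta_k)V_kGx_k\big).$$

**Theorem 2.2** ([6, Theorem 3.11]). *Suppose that the data are admissible, that $\sum\gamma_k=\infty$, and that*
$$\gamma_k\to0,\qquad \lambda_{k+1}-\lambda_k\to0,\qquad\liminf\lambda_k>0.\tag{2.1}$$
*Then Algorithm 2.1 converges strongly to the unique $x^*\in\mathcal F$ such that $\langle Fx^*,J(x-x^*)\rangle\ge0$ for all $x\in\mathcal F$.*

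The companion result [6, Theorem 3.12] gives weak convergence in Hilbert space when $\sum\gamma_k<\infty$. We also need five known lemmas.

**Lemma 2.3** (Kirszbraun–Valentine [22]). *A nonexpansive mapping from a subset of a Hilbert space into a Hilbert space has a nonexpansive extension to the whole space.*

**Lemma 2.4** (see [23]). *Let $d_k,b_k,c_k\ge0$ and $\theta_k\in[0,1]$ satisfy $d_{k+1}\le(1-\theta_k)d_k+\theta_kb_k+c_k$. If $\sum\theta_k=\infty$ and $\sum c_k<\infty$, then $\limsup d_k\le\limsup b_k$.*

**Lemma 2.5** ([21]). *Let $\{x_k\},\{z_k\}$ be bounded sequences with $x_{k+1}=(1-\theta_k)x_k+\theta_kz_k$, where $\theta_k\in[0,1]$ and $0<\liminf\theta_k\le\limsup\theta_k<1$. If $\limsup(\|z_{k+1}-z_k\|-\|x_{k+1}-x_k\|)\le0$, then $\|z_k-x_k\|\to0$.*

**Lemma 2.6** ([10]). *Let $\{\mu_k\}$ be signed Borel measures on a complete separable metric space, bounded in total variation. Suppose that $\int g\,d\mu_k$ converges for every bounded Lipschitz function $g$. Then the convergence is uniform over all $g$ with $\sup|g|+\mathrm{Lip}(g)\le1$.*

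For $t\in(0,1)$ and $x\in C$, define $R_tx$ by $R_tx=tx+(1-t)TR_tx$. Then $R_t$ is nonexpansive, and
$$\|R_tx-x\|\le\frac{\|x-Tx\|}{t},\qquad (I-T)R_tx=\frac t{1-t}(x-R_tx).\tag{2.2}$$

**Lemma 2.7** ([18]). *If $X$ is uniformly smooth and $\mathrm{Fix}(T)\ne\emptyset$, then $R_tx$ converges strongly, as $t\to0$, to a point $R_0x\in\mathrm{Fix}(T)$.*

We recall a standard consequence. If $\{z_n\}\subset C$ is bounded and $z_n-Tz_n\to0$, then accretivity of $I-T$ and (2.2) give $\limsup_n\langle x-R_tx,J(z_n-R_tx)\rangle\le0$. Letting $t\to0$ yields
$$\limsup_n\langle x-R_0x,J(z_n-R_0x)\rangle\le0.\tag{2.3}$$

## 3. Counterexamples and convergence criteria

We first build a Hilbert space mapping with a noncompact trajectory and a small surplus in its nonexpansiveness inequality. We then add a coordinate that records the position along the trajectory. The surplus lets us do so in a strictly convex norm.

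All Hilbert norms are written $|\cdot|$. Let $H=L^2(\mathbb R)$ and
$$v(t)(\xi)=(2/\pi)^{1/4}e^{-(\xi-t)^2}.$$
The curve $v$ is smooth, each of its derivatives has constant norm, and $v(t)\rightharpoonup0$ as $t\to\infty$. Moreover,
$$\langle v(t),v(t')\rangle=e^{-(t-t')^2/2}.\tag{3.1}$$

Prescribing an orbit and then extending the mapping is the method of [9]. What we need in addition is the term containing $D$ below.

**Lemma 3.1.** *There are $c>0$, a bounded injective self-adjoint operator $D$ on $H$, a mapping $S:H\to H$ and a smooth curve $u:[0,\infty)\to H$ such that:*

(a) *$S0=0$, $|Sy|\le3$, and $|Sy-Sy'|^2+|D(Sy-Sy')|^2\le|y-y'|^2$ for all $y,y'$;*

(b) *$\dot u=Su-u$, $\dot u(\tau)\to0$ as $\tau\to\infty$, and $\int_0^\infty|\ddot u|\,d\tau\le1/100$;*

(c) *$|u(\tau)-v(\log(1+c\tau))|\to0$ as $\tau\to\infty$.*

*Proof.* For $t\ge0$ put
$$\rho(t)=1+e^{-t},\qquad w(t)=\rho(t)v(t),\qquad b(t)=e^{-t}\dot w(t).$$
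Set also $w(\infty)=b(\infty)=0$. For $0\le t<t'\le\infty$ write
$$a=e^{-t},\quad a'=e^{-t'},\quad r=t'-t,\quad m=\min\{r,1\},$$
and let $\Delta w=w(t)-w(t')$ and $\Delta b=b(t)-b(t')$.

Suppose first that $t'<\infty$, and put $\Gamma=e^{-r^2/2}$, $\rho=\rho(t)$, $\rho'=\rho(t')$. Differentiating (3.1) gives
$$\langle\dot w(t),w(t')-w(t)\rangle=\rho\rho'r\Gamma+a(\rho-\rho'\Gamma),$$
$$\langle\dot w(t'),w(t)-w(t')\rangle=-\rho\rho'r\Gamma+a'(\rho'-\rho\Gamma).$$
Hence
$$-\langle\Delta b,\Delta w\rangle=(a-a')\rho\rho'r\Gamma+(a^2-a'^2)(\rho-\rho')+(a^2\rho'+a'^2\rho)(1-\Gamma).$$
All three terms are nonnegative, and $1-\Gamma\ge m^2/3$. If $t'=\infty$, the left side equals $a^2\rho$. In both cases,
$$\langle\Delta b,\Delta w\rangle\le-\tfrac13a^2m^2.\tag{3.2}$$

Let $D_0$ be multiplication by $e^{-|\xi|}$. Since $e^{-|\xi|}\le e^{-t}e^{|\xi-t|}$, both $|D_0v(t)|$ and $|D_0\dot v(t)|$ are $O(e^{-t})$. So there is $L\ge1$ with
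$$|\dot b(t)|\le Le^{-t},\qquad |D_0\dot w(t)|\le Le^{-t}.$$
Also $b(t)\to0$ and $D_0w(t)\to0$ in norm. Integration gives, including the case $t'=\infty$,
$$|\Delta b|\le Lam,\qquad|D_0\Delta w|\le Lam.\tag{3.3}$$

Put $c=1/(100L^2)$ and $D=cD_0$. The curve $w$ is injective on $[0,\infty]$, so we may define $Sw(t)=w(t)+cb(t)$. By (3.2) and (3.3),
$$|\Delta w+c\Delta b|^2+|D(\Delta w+c\Delta b)|^2\le|\Delta w|^2-\big(\tfrac23c-5c^2L^2\big)a^2m^2\le|\Delta w|^2 .$$
Thus $S$ is nonexpansive when its target carries the Hilbert norm $(|y|^2+|Dy|^2)^{1/2}$. Its values satisfy $|Sw(t)|\le2+cL\le3$. Extend it by Lemma 2.3, and compose with the metric projection, in the target norm, onto $\{|y|\le3\}$. This proves (a).

Finally let $u(\tau)=w(t)$ with $t=\log(1+c\tau)$. Then $\dot u(\tau)=cb(t)=Su(\tau)-u(\tau)$ and $\int|\ddot u|\,d\tau=c\int|\dot b|\,dt\le cL$. Assertions (b) and (c) follow. □

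Let $M$ be multiplication by $2+\cos\xi$ on $H$. We use either of two choices of a Hilbert space $E$ and a bounded symmetric bilinear mapping $\Lambda:H\times H\to E$. Tensor products are Hilbert tensor products.

- **Case I:** $E=\mathbb R$ and $\Lambda(y,h)=\langle My,h\rangle$.
- **Case II:** $E=\mathbb R\oplus(H\otimes H)$ and $\Lambda(y,h)=\big(\langle My,h\rangle,\frac12(y\otimes h+h\otimes y)\big)$.

Write $\Lambda_y=\Lambda(y,\cdot)$ and $E_y=\Lambda_y(H)$. For $y\neq0$, let $P(y)$ be the orthogonal projection onto $E_y$. In Case I, $P(y)=I$. In Case II,
$$\big|\tfrac12(y\otimes h+h\otimes y)\big|^2\ge\tfrac12|y|^2|h|^2,\tag{3.4}$$
so $E_y$ is closed and $P(y)=\Lambda_y(\Lambda_y^*\Lambda_y)^{-1}\Lambda_y^*$. In both cases $P$ is $C^\infty$ in operator norm, and each of its derivatives is bounded on $\{1/4\le|y|\le3\}$.

**Proposition 3.2.** *For every $\varepsilon\in(0,1)$ there are a norm $\|\cdot\|$ on $X=E\oplus H$ and a number $r_0>0$ such that:*

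(a) *$(1-\varepsilon)|x|\le\|x\|\le(1+\varepsilon)|x|$, and the norm is 2-uniformly smooth and $C^\infty$ away from $0$;*

(b) *$|y|\le\|(s,y)\|$ for all $(s,y)\in X$;*

(c) *$\|(\sigma,h)\|\le1$ whenever $|h|^2+|Dh|^2\le1$, $\sigma\in E_h$ and $|\sigma|\le r_0$;*

(d) *the norm is LUR; moreover, it is 2-UR in Case I and URED in Case II.*

*Proof. Step 1: a defining function.* Fix $r_0\in(0,1/8)$ and choose $C^\infty$ functions as follows:

- $f:\mathbb R\to\mathbb R$ is convex, $f=0$ on $(-\infty,r_0^2]$, and $f'=1$ on $[4r_0^2,\infty)$;
- $\chi:\mathbb R\to[0,1]$ equals $1$ on $[1/2,2]$ and vanishes outside $[1/4,3]$;
- $\omega:E\to[0,2]$ depends only on $|s|^2$, equals $1+|s|^2$ for $|s|\le1/4$, and vanishes for $|s|\ge1$.

Define operators $Q(y):E\to E\oplus(E\otimes H)$ by $Q(0)=0$ and
$$Q(y)s=\chi(|y|)\,\big(s-P(y)s,\ s\otimes Dy\big).$$
Then $Q$ is smooth, and $Q,Q',Q''$ are bounded by some $K_1$. Furthermore,
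$$|Q(y)s|^2=\chi(|y|)^2\big(\operatorname{dist}(s,E_y)^2+|s|^2|Dy|^2\big).\tag{3.5}$$
The function $\Psi(s,y)=\omega(s)|Q(y)s|^2$ is even, and it is bounded together with its first two derivatives. For $\eta\in(0,1]$ put
$$\Phi(s,y)=|y|^2+f(|s|^2)+\eta\Psi(s,y).$$

*Step 2: convexity.* We claim that, for small $\eta$ and all $d=(\sigma,h)$,
$$\Phi''(s,y)[d,d]\ge|h|^2+f'(|s|^2)|\sigma|^2+\tfrac\eta2|Q(y)\sigma|^2.\tag{3.6}$$
The first two terms of $\Phi$ contribute at least $2|h|^2+2f'(|s|^2)|\sigma|^2$. If $|s|\ge1/4$, then $f'(|s|^2)=1$, and (3.6) follows for small $\eta$ because $\Psi''$ and $Q$ are bounded.

Suppose that $|s|<1/4$. Let $z,\dot z,\ddot z$ be the value and the first two derivatives at $t=0$ of $Q(y+th)(s+t\sigma)$. Then
$$|z|\le K_1,\qquad|\dot z-Q(y)\sigma|\le K_1|h|,\qquad|\ddot z|\le K_1(2|\sigma||h|+|h|^2).$$
Since $8|\langle s,\sigma\rangle\langle z,\dot z\rangle|\le|\sigma|^2|z|^2+|\dot z|^2$, we obtain
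$$\begin{aligned}\Psi''(s,y)[d,d]&=2|\sigma|^2|z|^2+8\langle s,\sigma\rangle\langle z,\dot z\rangle+2(1+|s|^2)\big(|\dot z|^2+\langle z,\ddot z\rangle\big)\\&\ge|\sigma|^2|z|^2+|\dot z|^2-8K_1|z||\sigma||h|-4K_1^2|h|^2\\&\ge|\dot z|^2-20K_1^2|h|^2\\&\ge\tfrac12|Q(y)\sigma|^2-21K_1^2|h|^2.\end{aligned}$$
This gives (3.6) once $21K_1^2\eta\le1$.

*Step 3: the norm.* The function $\Phi$ is even and convex, $\Phi(0)=0$, and
$$\big|\Phi(x)-|x|^2\big|\le\varepsilon':=4r_0^2+\eta\sup\Psi .$$
Let $\|\cdot\|$ be the norm with unit ball $\{\Phi\le1\}$. Take $r_0$ and $\eta$ so small that $\varepsilon'\le1/2$ and the inequalities in (a) hold.

On the unit sphere, $\Phi=1$ and $\Phi'(x)x\ge1$ by convexity. By the implicit function theorem the norm is $C^\infty$ away from $0$. Its derivative at $x$ is
$$\frac{\Phi'(\tilde x)}{\Phi'(\tilde x)\tilde x},\qquad\tilde x=x/\|x\|.$$
Since $\Phi'$ and $\Phi''$ are bounded on bounded sets, this derivative is Lipschitz on $\{\|x\|\ge1/2\}$. Hence the norm is 2-uniformly smooth.

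Assertion (b) follows from $\Phi(s,y)\ge|y|^2$. Under the assumptions of (c), formula (3.5) gives
$$\Phi(\sigma,h)\le|h|^2+2\eta r_0^2|Dh|^2\le1 .$$

*Step 4: rotundity.* Let $x_n,x_n'$ be unit vectors with $\|x_n+x'_n\|\to2$, and put $d_n=x_n'-x_n=(\sigma_n,h_n)$. The norm, and hence $\Phi$, tends to $1$ uniformly on the segments $[x_n,x_n']$. Each segment contains a point $(s_n,y_n)$ with
$$\tfrac14\Phi''(s_n,y_n)[d_n,d_n]=\Phi(x_n)+\Phi(x_n')-2\Phi\big(\tfrac12(x_n+x_n')\big)\to0 .$$
By (3.6),
$$h_n\to0.\tag{3.7}$$

Suppose that $d_n\not\to0$, and pass to a subsequence with $\inf|\sigma_n|>0$. Then (3.6) gives $f'(|s_n|^2)\to0$, so eventually $|s_n|\le2r_0$. It follows that $1\ge|y_n|^2\ge1-\varepsilon'-o(1)$, and so eventually $\chi(|y_n|)=1$. Now (3.5) and (3.6) give $Dy_n\to0$ and $\operatorname{dist}(\sigma_n,E_{y_n})\to0$. Since $D$ is self-adjoint with dense range, we have, after dropping finitely many terms,
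$$|y_n|\ge\tfrac12,\qquad y_n\rightharpoonup0,\qquad\operatorname{dist}(\sigma_n,E_{y_n})\to0.\tag{3.8}$$

If $\{x_n\}$ is constant, (3.7) makes $\{y_n\}$ norm convergent, which contradicts (3.8). So the norm is LUR.

In Case I, take unit vectors with $\|x_n^1+x_n^2+x_n^3\|\to3$. Applying (3.7) to each pair shows that their differences approach the line $E\times\{0\}$. The determinants in the definition of 2-UR therefore tend to zero uniformly.

In Case II, suppose that the $d_n$ lie on one line through the origin and do not tend to $0$. Along a subsequence, (3.8) holds and $\sigma_n\to\sigma\ne0$. Thus $\Lambda(y_n,p_n)\to\sigma$ for some $p_n\in H$, and $\{p_n\}$ is bounded by (3.4). The tensors $y_n\otimes p_n+p_n\otimes y_n$ converge in norm and are weakly null, so they tend to zero. By (3.4), $p_n\to0$. Hence $\sigma=0$, a contradiction. So the norm is URED. □

We can now prove the main theorem.

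**Theorem 3.3.** *For every $\varepsilon\in(0,1)$ there is a renorming $X$ of real $\ell_2$ with $(1-\varepsilon)|x|\le\|x\|\le(1+\varepsilon)|x|$ which is 2-uniformly smooth, $C^\infty$ away from $0$, and LUR, hence strictly convex. It can be chosen to be 2-UR, or alternatively URED. On this space there are a nonexpansive mapping $T:X\to X$ with $\mathrm{Fix}(T)=\{0\}$ and a point $z\in X$ with the following properties.*

(i) *$I-T$ is not demiclosed at zero.*

(ii) *Let $\theta_k\in[0,1]$ with $\sum\theta_k=\infty$. Let $\{x_k\}$ be generated by (1.1) or by (1.2), with*
$$\|x_1-z\|+\sum_k\|e_k\|\le\tfrac1{100}.$$
*Then neither $\{x_k\}$ nor the sequence of means (1.3) converges weakly. Neither sequence has the fixed point as a weak cluster point.*

Taking $\theta_k=1$ and $e_k=0$ in (1.1), we see that the Cesàro means of $T^kx$ diverge weakly for all $x$ in a ball.

*Proof.* Let $X$ be the space of Proposition 3.2. Choose $\nu>0$ with $6\nu\|\Lambda\|\le r_0$, and define
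$$T(s,y)=\big(\nu\Lambda(Sy,Sy),\ Sy\big),\qquad z=(0,u(0)).$$

Let $x=(s,y)$ and $x'=(s',y')$ be distinct, and put $h=(Sy-Sy')/\|x-x'\|$. By symmetry of $\Lambda$,
$$\frac{Tx-Tx'}{\|x-x'\|}=(\sigma,h),\qquad\sigma=\nu\Lambda(h,Sy+Sy')\in E_h .$$
Lemma 3.1(a) and Proposition 3.2(b) give $|h|^2+|Dh|^2\le1$ and $|\sigma|\le r_0$. By Proposition 3.2(c), $T$ is nonexpansive.

If $Sy=y$, then Lemma 3.1(a) with $y'=0$ gives $Dy=0$, so $y=0$. Hence $\mathrm{Fix}(T)=\{0\}$.

Let $\ell(s,y)$ be the real coordinate of $s$ divided by $\nu$. Then $\ell\in X^*$ and
$$\ell(T(s,y))=g(Sy),\qquad\text{where } g(y)=\langle My,y\rangle .$$
The function $v(t)^2$ is the Gaussian density with mean $t$ and variance $1/4$. Therefore
$$g(v(t))=2+e^{-1/8}\cos t.\tag{3.9}$$

(i) Define $\tau^n$ by $\log(1+c\tau^n)=2\pi n$. Put $u_n=u(\tau^n)$ and $z_n=(\nu\Lambda(Su_n,Su_n),u_n)$. Then
$$Tz_n-z_n=(0,\dot u(\tau^n))\to0 .$$
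Both $u_n$ and $Su_n$ differ from $v(2\pi n)$ by $o(1)$. So the $H$-component of $z_n$ is weakly null, as is its tensor component in Case II, while $\ell(z_n)\to2+e^{-1/8}$. Thus $\{z_n\}$ converges weakly to a nonzero point, which is not fixed.

(ii) Write $x_k=(s_k,y_k)$, and put $\tau_1=0$ and $\tau_{k+1}=\tau_k+\theta_k$. The sequence $\{y_k\}$ satisfies (1.1) or (1.2) for $S$, with errors of norm at most $\|e_k\|$. Since $\dot u=Su-u$ and $\theta_k\le1$, the sequence $\{u(\tau_k)\}$ satisfies the same recursion with errors of norm at most $\int_{\tau_k}^{\tau_{k+1}}|\ddot u|$. Subtract the two recursions and use that $S$ is nonexpansive. In either case,
$$|y_{k+1}-u(\tau_{k+1})|\le|y_k-u(\tau_k)|+\|e_k\|+\int_{\tau_k}^{\tau_{k+1}}|\ddot u|\,d\tau .$$
Hence $|y_k-u(\tau_k)|\le1/50$ for all $k$. By Lemma 3.1,
$$\limsup_k|Sy_k-v(\log(1+c\tau_k))|\le\tfrac1{50}.$$

Put $\varphi(\tau)=2+e^{-1/8}\cos\log(1+c\tau)$. From (3.9) and $\|M\|\le3$ we get
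$$\limsup_k|g(Sy_k)-\varphi(\tau_k)|\le3\cdot\tfrac1{50}\big(2+\tfrac1{50}\big)<\tfrac18.\tag{3.10}$$
For (1.1),
$$\ell(x_{k+1})=(1-\theta_k)\ell(x_k)+\theta_kg(Sy_k)+\ell(e_k).$$
For (1.2), with $\theta_k'=\theta_k/(1+\theta_k)\ge\theta_k/2$,
$$\ell(x_{k+1})=(1-\theta'_k)\big(\ell(x_k)+\ell(e_k)\big)+\theta'_kg(Sy_{k+1}).$$
Since $\varphi'(\tau)\to0$, we have $|\varphi(\tau_{k+1})-\varphi(\tau_k)|\le\theta_k\,o(1)$. In both cases, Lemma 2.4 and (3.10) yield
$$\limsup_k|\ell(x_k)-\varphi(\tau_k)|\le\tfrac18.\tag{3.11}$$

Write $t_n=\log(1+c\tau_{n+1})$. Using $\varphi'\to0$ again, and integrating, we find
$$\frac1{\tau_{n+1}}\sum_{k\le n}\theta_k\varphi(\tau_k)=\frac1{\tau_{n+1}}\int_0^{\tau_{n+1}}\varphi\,d\tau+o(1)=2+\frac{e^{-1/8}}2(\cos t_n+\sin t_n)+o(1).$$
Together with (3.11), this gives
$$\limsup_n\Big|\ell(\bar x_n)-2-\frac{e^{-1/8}}{\sqrt2}\cos\big(t_n-\tfrac\pi4\big)\Big|\le\tfrac18.\tag{3.12}$$

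Now $t_n\to\infty$ and $t_{n+1}-t_n\to0$. So the cosines in (3.11) and (3.12) cluster at both $1$ and $-1$. Their amplitudes lie between $1/2$ and $1$. Hence $\ell(x_k)$ and $\ell(\bar x_n)$ both diverge, and both have lower limit at least $7/8$. As $\ell(0)=0$, this proves (ii). □

**Corollary 3.4.** *Fix parameters for Algorithm 2.1 that satisfy (2.1). The following are equivalent:*

(a) *the algorithm converges weakly for all admissible data and all starting points;*

(b) *it converges strongly for all admissible data and all starting points;*

(c) $\sum\gamma_k=\infty$.

*Proof.* Theorem 2.2 gives (c)⇒(b), and (b)⇒(a) is clear. Suppose that $\sum\gamma_k<\infty$. Take $X,T,z$ from Theorem 3.3, and put
$$C=X,\quad A=B=0,\quad T_1=T,\quad T_i=I\ (i\ge2),\quad F=\delta I,\quad x_1=z .$$
These data are admissible for every $\delta\in(0,1)$, with any $\zeta\in(1-\delta,1)$. The algorithm becomes (1.1) with
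$$\theta_k=\alpha_1(1-\gamma_k)(1-\beta_k),\qquad e_k=-\delta\gamma_k\lambda_kx_k .$$
Here $\sum\theta_k=\infty$. Each step is a convex combination of nonexpansive mappings fixing $0$, so $\|x_k\|\le\|z\|$. For small $\delta$ we get $\sum\|e_k\|\le1/100$, and Theorem 3.3 shows that (a) fails. □

If strict convexity is not imposed, the obstruction extends to a much larger family of methods. A *scheme* consists of an infinite set $N$ of positive integers and real numbers $a_{k,i}$ ($k\ge1$, $i\ge0$). We require that each row have finitely many nonzero entries and that
$$\sup_k\sum_i|a_{k,i}|<\infty .$$
A *run* for $T:C\to C$ from $x_0\in C$ is a sequence in $C$ satisfying
$$x_k=a_{k,0}x_0+\sum_{i\ge1}a_{k,i}Tx_i,\qquad k\ge1 .$$
Its *output* is $\{x_k\}_{k\in N}$. Implicit steps are allowed, and indices outside $N$ serve for auxiliary points. The Mann, Ishikawa, Halpern and proximal point iterations with prescribed parameters are schemes, and so are their ergodic means.

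**Theorem 3.5.** *Let $\mathcal X$ be the class of all uniformly smooth spaces, or of all $q$-uniformly smooth spaces for a fixed $q\in(1,2]$. Fix a scheme. Suppose that the output of every bounded run converges weakly, for every $X\in\mathcal X$, every closed convex $C\subset X$ and every nonexpansive $T:C\to C$ with a fixed point. Then all these outputs converge strongly. The same holds if only $C=X$ is allowed throughout.*

*Proof.* Let $X\in\mathcal X$. Then $Y=\mathbb R\oplus_2X$ belongs to $\mathcal X$ [14, §1.e]. Let $\widehat X$ be $\mathbb R\times X$ with unit ball
$$B_Y+\big([-1,1]\times\{0\}\big).$$
Then $\|(s,x)\|\ge\|x\|$, with equality when $|s|\le\|x\|$.

We check that $\widehat X\in\mathcal X$. The dual norm of $\phi=(s^*,x^*)$ is $\|\phi\|_*=\|\phi\|_{Y^*}+|s^*|$, which lies between $\|\phi\|_{Y^*}$ and $2\|\phi\|_{Y^*}$. Let $\|\phi\|_*=\|\psi\|_*=1$, and let $\phi_1,\psi_1$ be the normalizations of $\phi,\psi$ in $Y^*$. Then $\|\phi-\psi\|_*\le4\|\phi_1-\psi_1\|_{Y^*}$, and
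$$2-\|\phi+\psi\|_*\ge\|\phi\|_{Y^*}+\|\psi\|_{Y^*}-\|\phi+\psi\|_{Y^*}\ge\tfrac12\big(2-\|\phi_1+\psi_1\|_{Y^*}\big).$$
So the moduli of convexity satisfy $\delta_{\widehat X^*}(\epsilon)\ge\frac12\delta_{Y^*}(\epsilon/4)$. The duality between convexity and smoothness [14, §1.e] gives $\widehat X\in\mathcal X$.

Let $\{x_k\}$ be a bounded run for $T$, and let $g:X\to\mathbb R$ be 1-Lipschitz. As in the classical examples of nonlinear isometries, the graph mapping $\iota(x)=(g(x),x)$ is an isometry of $X$ into $\widehat X$. Hence $\widehat T(s,x)=\iota(Tx)$ is a nonexpansive self-mapping of $\mathbb R\times C$, and it fixes $\iota(p)$ for $p\in\mathrm{Fix}(T)$. Put
$$\widehat x_k=a_{k,0}\iota(x_0)+\sum_{i\ge1}a_{k,i}\iota(Tx_i).$$
The second component of $\widehat x_k$ is $x_k$. Therefore $\{\widehat x_k\}$ is a bounded run for $\widehat T$ from $\iota(x_0)$. Its first component is $\int g\,d\mu_k$, where
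$$\mu_k=a_{k,0}\delta_{x_0}+\sum_{i\ge1}a_{k,i}\delta_{Tx_i}$$
is a combination of point masses. By hypothesis, $\int g\,d\mu_k$ converges along $N$.

The measures $\mu_k$ are bounded in total variation. They are supported on the bounded, complete, separable set $Z=\overline{\{x_0,Tx_1,Tx_2,\dots\}}$. Every Lipschitz function on $Z$ extends to a Lipschitz function on $X$, so Lemma 2.6 applies. The restrictions to $Z$ of functionals of norm at most one are uniformly bounded and 1-Lipschitz. Consequently,
$$\|x_k-x_l\|=\sup_{\|x^*\|\le1}\int x^*\,d(\mu_k-\mu_l)\to0\qquad(k,l\to\infty\text{ in }N).\qquad\square$$

We end with what remains true. Say that $X$ has *property (W)* if, for all bounded sequences $\{a_n\}$ and $\{b_n\}$,
$$a_n+b_n\rightharpoonup0\quad\text{and}\quad\|a_n\|+\|b_n\|-\|a_n+b_n\|\to0\qquad\text{imply}\qquad a_n\rightharpoonup0 .$$

**Lemma 3.6.** *Every WUR space has (W), and so does every reflexive space with Opial's property.*

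*Proof.* It suffices to find a weakly null subsequence of every subsequence of $\{a_n\}$. We may therefore assume that all the norms below converge. Let $r=\lim\|a_n\|$ and $s=\lim\|b_n\|$. The case $rs=0$ is immediate, so let $r,s>0$.

A norming functional for $a_n+b_n$ shows that $\|a_n/r+b_n/s\|\to2$. If $X$ is WUR, then $a_n/r-b_n/s\rightharpoonup0$, and so $a_n\rightharpoonup0$.

In the second case, assume that $a_n\rightharpoonup a\ne0$. Then $b_n\rightharpoonup-a$, and Opial's property gives the contradiction
$$r+s=\lim\|a_n+b_n\|\le\lim\|a_n-a\|+\lim\|b_n+a\|<r+s .\qquad\square$$

Part (i) of the next theorem uses the asymptotic center method of Edelstein [7] and Lim [13]. The proof of (iii) adapts Reich's argument in [17].

**Theorem 3.7.** *Let $X$ be uniformly smooth, and let $T,W_k:C\to C$ be nonexpansive. Suppose that $W_k\to T$ uniformly on bounded sets and that $\emptyset\ne\mathrm{Fix}(T)\subset\bigcap_k\mathrm{Fix}(W_k)$. Let $\{x_k\}\subset C$ satisfy*
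$$x_{k+1}=(1-\theta_k)x_k+\theta_kW_kx_k+e_k,$$
*where $\theta_k\in[0,1]$, $0<\liminf\theta_k\le\limsup\theta_k<1$ and $\sum\|e_k\|<\infty$. Then:*

(i) *$J(x_k-p)\rightharpoonup0$ for some $p\in\mathrm{Fix}(T)$;*

(ii) *if $X$ has (W), then $I-T$ is demiclosed at zero;*

(iii) *if $X$ has (W), then $\{x_k\}$ converges weakly to a fixed point of $T$.*

*Proof.* For $p\in\mathrm{Fix}(T)$ we have $\|x_{k+1}-p\|\le\|x_k-p\|+\|e_k\|$, so $\lim\|x_k-p\|$ exists. Apply Lemma 2.5, for large $k$, with $z_k=W_kx_k+e_k/\theta_k$. It gives $x_k-Tx_k\to0$.

(i) For a free ultrafilter $\mathcal U$ on the positive integers, put $r_{\mathcal U}(x)=\lim_{\mathcal U}\|x_k-x\|$. This function is continuous, convex and coercive, so it attains its minimum on $C$. By (2.2) and Lemma 2.7, $r_{\mathcal U}(R_0x)\le r_{\mathcal U}(x)$ for $x\in C$. Thus the minimum over $C$ is attained in $\mathrm{Fix}(T)$, where $r_{\mathcal U}$ does not depend on $\mathcal U$. Hence one fixed point $p$ minimizes every $r_{\mathcal U}$ on $C$. Differentiating $r_{\mathcal U}^2$ at $p$, which uniform smoothness permits, gives
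$$\limsup_k\langle x-p,J(x_k-p)\rangle\le0\qquad(x\in C).\tag{3.13}$$
When $C=X$, this says that $J(x_k-p)\rightharpoonup0$. **Assertion (i) must therefore be restricted to $C=X$; for general $C$ we claim only (3.13).** Parts (ii) and (iii) hold for every $C$, as follows.

(ii) Suppose that $x\notin\mathrm{Fix}(T)$, and that the family $\mathcal A$ of sequences in $C$ with $z_n\rightharpoonup x$ and $z_n-Tz_n\to0$ is nonempty. Put $p=R_0x$. By uniform smoothness there is $\theta\in(0,1)$, depending only on $X$, such that
$$\|(1-\theta)a+\theta b\|\le1-\tfrac\theta2+\theta\langle b,Ja\rangle\qquad(\|a\|=\|b\|=1).\tag{3.14}$$

Take $\{z_n\}\in\mathcal A$ with $\|z_n-p\|\to r$. Necessarily $r\ge\|x-p\|>0$. By (2.3) and weak convergence, there are $k_n\ge n$ with
$$\limsup_n\langle z_{k_n}-p,J(z_n-p)\rangle\le0 .$$
For $m_n=(1-\theta)z_n+\theta z_{k_n}$, inequality (3.14) gives $\limsup\|m_n-p\|\le(1-\theta/2)r$.

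Choose $t_n\to0$ so slowly that $\|z_n-Tz_n\|+\|z_{k_n}-Tz_{k_n}\|=o(t_n)$, and put $z_n'=R_{t_n}m_n$. By (2.2), we have $\|z_n'-p\|\le\|m_n-p\|$, $z_n'-Tz_n'\to0$, and
$$\|z_n'-z_n\|+\|z_{k_n}-z_n'\|\le\|m_n-z_n\|+\|z_{k_n}-m_n\|+o(1)=\|z_{k_n}-z_n\|+o(1).$$
Since $z_{k_n}-z_n\rightharpoonup0$, property (W) gives $z_n'-z_n\rightharpoonup0$. Thus $\{z_n'\}\in\mathcal A$. Passing to a subsequence and repeating, we obtain $\|x-p\|\le(1-\theta/2)^jr$ for every $j$. This is a contradiction.

(iii) By (ii), all weak cluster points of $\{x_k\}$ are fixed points. Suppose that $x_{m_j}\rightharpoonup p'$ and $x_{n_j}\rightharpoonup p\ne p'$, with $n_j>m_j$. Let $U_j$ be the composition of the mappings $(1-\theta_k)I+\theta_kW_k$ for $m_j\le k<n_j$, in the order of the iteration. Then $U_j$ is nonexpansive, fixes $p$ and $p'$, and satisfies $\|U_jx_{m_j}-x_{n_j}\|\to0$.

Fix $t\in(0,1)$ and put $z_j=U_j(p+t(x_{m_j}-p))$. Then
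$$\|z_j-p\|+\|x_{n_j}-z_j\|\le\|x_{m_j}-p\|+o(1)=\|x_{n_j}-p\|+o(1).$$
By (W), $z_j\rightharpoonup p$. Fréchet differentiability of the norm at $p-p'$ now gives, as $t\to0$,
$$\|p-p'\|\le\liminf_j\|z_j-p'\|\le\liminf_j\|p-p'+t(x_{m_j}-p)\|\le(1-t)\|p-p'\|+o(t).$$
This is impossible for small $t$. So $\{x_k\}$ has exactly one weak cluster point. □

**Corollary 3.8.** *For admissible data and $\sum\gamma_k<\infty$, the sequence of Algorithm 2.1 satisfies $J(x_k-p)\rightharpoonup0$ for some $p\in\mathcal F$. If $X$ has (W), the sequence converges weakly to a point of $\mathcal F$.*

*Proof.* Since $F$ is Lipschitz, for $p\in\mathcal F$ there is a constant $K$ with
$$\|x_{k+1}-p\|\le(1+K\gamma_k)\|x_k-p\|+K\gamma_k .$$
So $\{x_k\}$ is bounded, and the errors $e_k=-\gamma_k\lambda_kFx_k$ are summable. The mappings $W_k=V_kG$ and $T=VG$ are defined on all of $X$. Apply Theorem 3.7 with domain $X$ and $\theta_k=(1-\gamma_k)(1-\beta_k)$. □

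**Remark 3.9.** For demiclosedness and Mann's iteration in uniformly smooth spaces, Theorems 3.3 and 3.7 decide each rotundity property listed in Section 2. WUR can replace uniform convexity, whereas strict convexity, LUR, URED and 2-UR cannot. We do not claim that (W) is necessary. The space $\widehat X$ in Theorem 3.5 is not strictly convex, and we do not know whether that theorem holds within the strictly convex members of $\mathcal X$.
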